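\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\pr}{\mathtt{pr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Law of the Iterated Logarithm for Learning-Augmented Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning-augmented algorithms are often tuned to a parameter that is hard to choose, such as a bound on the prediction error or a level of risk aversion. We determine how close a single algorithm can come to the best tuned algorithm, for all values of the parameter at once, and for arbitrary predictions and error measures. Let $c$ be the optimal ratio when the parameter is known. For every metrical task system, one randomized algorithm achieves $(2+\varepsilon)\,c\ln\ln c+O_\varepsilon(c)$, and the constant $2$ cannot be improved. For covering problems the constant is $1$. Deterministic algorithms can guarantee $f(c)$ for all large $c$ if and only if $\int_1^\infty dc/f(c)$ converges. The loss drops to a constant factor, which we determine, for errors that only grow over time, and for unknown risk aversion under a predicted input distribution. For profit maximization we characterize the attainable guarantees exactly, and show that one-max search is a hardest problem.
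\end{abstract}

\section{Introduction}
\label{sec:intro}

Learning-augmented algorithms use a prediction about their input to improve on worst-case guarantees~\cite{LV,PSK}. The performance of such an algorithm is a curve, which records its ratio to the offline optimum at each level of the prediction error. The curves of different algorithms usually cross. An algorithm that is best for exact predictions may break down under a slight error~\cite{EADL}, while one designed for a generous error bound wastes accurate predictions.

Angelopoulos, D\"urr and Melidi~\cite{ADM} proposed to settle the choice with tools from decision theory. The user supplies a weight function over the errors, or a risk level $\alpha$, and receives the algorithm that optimizes the resulting measure. They carried this out for ski rental, one-max search and contract scheduling. Other designs ask the user for an error {\em tolerance} $\delta$~\cite{AKZ,LCL,LCL2}, or for an entire target curve~\cite{EADL}. In each case, the difficulty is passed on to the choice of a parameter. It would be better to have one algorithm whose curve stays close to the lower envelope of all curves, since it would be nearly optimal whatever the user's preferences.

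This leads to the question that we study: {\em How close can one algorithm come to being the best for every tolerance, or for every level of risk aversion, at the same time?} We answer it for whole classes of problems, with no assumption on what is predicted or on how the error is measured.

\smallskip
{\bf Three classes of problems: task systems, covering, and profit maximization.}
In a {\em metrical task system}~\cite{BLS}, the algorithm moves in a finite metric space, and pays for the distance it travels and for serving each task at its current state. Paging, $k$-server and power management are special cases; see~\cite{ACEPS} for their study with predictions. In a {\em covering problem}, the algorithm buys objects irrevocably in order to satisfy constraints that arrive online. Examples are set cover, Steiner tree, and ski rental with any number of options. The third class consists of all online {\em profit-maximization} problems with finitely many choices per request, such as one-max search, matching and knapsack.

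\subsection{Contributions}

Let $c^*(\lambda)$ be the best ratio achievable when the parameter $\lambda$ is known. We look for the functions $f$ such that, for every problem in the class, a single algorithm has ratio at most $f(c^*(\lambda))$ for all $\lambda$. Table~\ref{tab:results} gives the answers.

\begin{table}[h]
\centering
\small
\begin{tabular}{lcc}
\toprule
Setting & Deterministic & Randomized\\
\midrule
Task systems & $\int_1^\infty dc/f(c)<\infty$ & $2c\ln\ln c$\\[2pt]
Covering & $\int_1^\infty dc/f(c)<\infty$ & $c\ln\ln c$\\[2pt]
Task systems: monotone error, or risk & $(3+2\sqrt2)\,c$ & $3.591\ldots\cdot c$\\[2pt]
Covering: monotone error, or risk & $4c$ & $e\cdot c$\\[2pt]
Profit maximization & none & $1/f(1)+\int_1^\infty dc/f(c)\le 1$\\
\bottomrule
\end{tabular}
\caption{The attainable guarantees $f(c)$. All entries are tight. The first two rows concern large $c$, and their randomized entries hold up to a factor $1+\varepsilon$. ``Risk'' refers to a single predicted input distribution.}
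\label{tab:results}
\end{table}

{\bf Tolerance measures} \ Our main result (Theorem~\ref{thm:lil}) has the form of a law of the iterated logarithm. In task systems, randomized algorithms can adapt to an unknown tolerance at a loss of a factor $(2+\varepsilon)\ln\ln c$, and not at a loss of $(2-\varepsilon)\ln\ln c$. Thus there is always a nearly best algorithm, but in general there is none that is best up to a constant factor. Deterministic algorithms obey an integral test (Theorem~\ref{thm:det}). For them a factor $(\ln c)^{1+\varepsilon}$ suffices and a factor $O(\ln c)$ does not, so randomization reduces the loss exponentially. Both lower bounds hold for a single-valued prediction, namely a prediction of the optimal cost.

The upper bound comes from a new rule for combining online algorithms (Lemma~\ref{lem:rand}). For $m$ algorithms in a task system, it is within a factor $2\ln m+O(\sqrt{\ln m})$ of the best of them, with no additive term. The order $\Theta(\log m)$ is classical~\cite{ABM,FFKRRV}. To our knowledge, the optimal leading constant was not known.

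\smallskip
{\bf Risk measures} \ The same upper bounds apply to the $\alpha$-consistency of~\cite{ADM}, for all $\alpha$ at once. When the prediction specifies the input distribution, much more is true. One algorithm is within a constant factor of optimal for every $\alpha$, and we find the best constants (Theorem~\ref{thm:risk}). This is specific to costs. For profits, unknown risk aversion is exactly as expensive as unknown tolerance (Theorem~\ref{thm:profit}).

\smallskip
Section~\ref{sec:model} defines the measures. Section~\ref{sec:cost} treats task systems and covering, and Section~\ref{sec:profit} treats profit maximization. Complete proofs are in the appendix.

\smallskip
\noindent
{\bf Other related work} \
The closest work is that of Azar, Broder and Manasse~\cite{ABM}. They combine algorithms that are each competitive on a subset of the inputs, and determine, up to constant factors, the best ratio on the union. Our subsets are nested, so the union poses no difficulty. The issue is to be near-optimal on each subset separately. Blum and Burch~\cite{BB} combine algorithms at a loss of only $1+\varepsilon$, but with an additive term proportional to the diameter of the space. As in~\cite{ADM}, our ratios have no additive term, and our lower bounds depend on this. Our combining rule is a multiplicative relative of following the perturbed leader~\cite{KV}.

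The constant-factor results use doubling, as in online bidding~\cite{CKNY}, minimum latency~\cite{GK} and all-norm approximation~\cite{GGKT}. The numbers $4$, $e$ and $3.591$ are familiar from the first two problems. Integral conditions like that of Theorem~\ref{thm:profit} are known for specific problems in betting~\cite{DRSSVV} and in pricing with predictions~\cite{SSPS}; see also the profiles of~\cite{EADL}. What is new here is that one condition governs every profit problem. Finally, our question is an online counterpart of adaptive estimation in statistics~\cite{Lepski}.

\section{Decision-Theoretic Models and Adaptivity}
\label{sec:model}

An online problem has a countable, prefix-closed set of admissible inputs, which are finite request sequences. Each request is answered by one of finitely many actions, at a finite nonnegative cost. We describe cost minimization here, and give the changes for profits in Section~\ref{sec:profit}. We assume that $\OPT(\sigma)>0$ for every nonempty input $\sigma$, and we evaluate algorithms only on such inputs. The prediction is given in advance, so we fix it and omit it from the notation.

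We write $A(\sigma)$ for the cost of algorithm $A$, in expectation over its own coins. Its {\em performance ratio} is $\pr(A,\sigma)=A(\sigma)/\OPT(\sigma)$. It is {\em $r$-robust} if $\pr(A,\sigma)\le r$ for all $\sigma$.

\subsection{Tolerance-Based Analysis}

The {\em error} is an arbitrary function $\eta(\sigma)\in[0,\infty]$. For a single-valued prediction $y$ of a quantity $x_\sigma$, it is $|x_\sigma-y|$. The ratio of $A$ at tolerance $\delta\in[0,\infty]$ is
\begin{equation}
\Phi_\delta(A)=\sup\{\pr(A,\sigma):\ \eta(\sigma)\le\delta\},
\label{eq:tol}
\end{equation}
where an empty supremum equals $1$. The values at $\delta=0$ and $\delta=\infty$ are the consistency and the robustness.

These measures control all weight functions at once. Suppose that $\Phi_\delta(A)\le K\Phi_\delta(B)$ for all $\delta$, and let $w$ be any non-increasing weight with values in $[0,1]$. Then
\begin{equation}
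\sup_\sigma w(\eta(\sigma))\,\pr(A,\sigma)\le K\sup_\sigma w(\eta(\sigma))\,\pr(B,\sigma).
\label{eq:weights}
\end{equation}
Indeed, on an input of error $\delta$ we have $\pr(A,\sigma)\le K\Phi_\delta(B)$, and every input counted in $\Phi_\delta(B)$ has weight at least $w(\delta)$. The maximum distance $d_{\max}$ of~\cite{ADM} subtracts the ratio of an ideal algorithm before weighting. If that ratio is at most $\iota$, then~\eqref{eq:weights} gives $d_{\max}(A)\le K(d_{\max}(B)+\iota)$.

\subsection{Risk-Based Analysis}

For an input distribution $F$, let $Q_A(u)$ be the $u$-quantile of $A(\sigma)$ when $\sigma\sim F$. The conditional value-at-risk~\cite{RU} at level $\alpha\in[0,1)$ is
\[
\CVaR_{\alpha,F}(A)=\frac1{1-\alpha}\int_\alpha^1Q_A(u)\,du=\sup_\nu\sum_\sigma\nu(\sigma)A(\sigma),
\]
where $\nu$ ranges over the distributions with $\nu\le F/(1-\alpha)$. Given a predicted family $\mathcal F$ of distributions, each with $\E_F[\OPT]<\infty$, the {\em $\alpha$-consistency}~\cite{ADM} is
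\begin{equation}
\Phi_\alpha(A)=\sup_{F\in\mathcal F}\frac{\CVaR_{\alpha,F}(A)}{\E_F[\OPT]}.
\label{eq:risk}
\end{equation}

\subsection{Adaptive Algorithms}

A {\em scale} is a family of measures $\Phi_\lambda(A)\in[1,\infty]$, indexed by a totally ordered set, with three properties:
\begin{enumerate}
\item[(i)] $\Phi_\lambda(A)$ is non-decreasing in $\lambda$.
\item[(ii)] $\Phi_\lambda(A)$ is lower semicontinuous under pointwise convergence of the costs $A(\sigma)$.
\item[(iii)] If $A(\sigma)\le K B(\sigma)$ for all $\sigma$, then $\Phi_\lambda(A)\le K\Phi_\lambda(B)$.
\end{enumerate}
Both~\eqref{eq:tol} and~\eqref{eq:risk} are scales: they are monotone in the parameter, and they are suprema of nonnegative linear combinations of the costs.

Let $c^*(\lambda)=\inf_B\Phi_\lambda(B)$. A {\em guarantee} is a continuous non-decreasing function $f$ on $[1,\infty)$ with $f(c)\ge c$. We call $A$ {\em $f$-adaptive} if
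\[
\Phi_\lambda(A)\le f(c^*(\lambda))\qquad\text{for every $\lambda$ with $c^*(\lambda)<\infty$.}
\]
We call $f$ {\em attainable} for a class of problems if every problem in the class, with every scale, has an $f$-adaptive algorithm. In the deterministic setting, both $A$ and the algorithms that define $c^*$ are deterministic. In the randomized setting, all of them may be randomized.

The following lemma holds in both settings. It lets us index the tuned algorithms by their ratio instead of by $\lambda$.

\begin{lemma}[Appendix~\ref{app:model}]
\label{lem:compact}
The algorithms for a problem form a compact space on which each map $A\mapsto A(\sigma)$ is continuous. Consequently:
\begin{enumerate}
\item[(a)] For each $c\ge1$ there is an algorithm $B^{c}$ with $\Phi_\lambda(B^c)\le c$ for all $\lambda$ such that $c^*(\lambda)\le c$.
\item[(b)] If a family of upper bounds on lower semicontinuous measures can be met simultaneously up to a factor $1+\varepsilon$, for every $\varepsilon>0$, then it can be met exactly.
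\end{enumerate}
\end{lemma}

\section{Task Systems and Covering}
\label{sec:cost}

A task system has a finite metric space and an initial state. Each request gives a service cost in $[0,\infty]$ for every state, and states of infinite cost are unavailable. In a covering problem, each request introduces finitely many priced objects, together with an upward-closed constraint on the set of purchased objects. We treat both classes together by setting
\[
\theta=1\ \text{ for task systems},\qquad\theta=0\ \text{ for covering problems}.
\]

Our upper bounds use one property of these classes. Let $L_i(t)$ be the cost of an algorithm $B_i$ on the first $t$ requests. Suppose that, on seeing request $t$, we choose an index $i_t$ and {\em follow} $B_{i_t}$. This means that we move to its state, or buy everything it has bought. On an input of length $T$, our cost is then at most
\begin{equation}
L_{i_T}(T)+(1+\theta)\sum_{t<T:\ i_{t+1}\ne i_t}L_{i_t}(t).
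\label{eq:switch}
\end{equation}
To see this, consider a maximal run of steps on $B_i$ that ends at time $t$. Starting from scratch, it costs at most $L_i(t)$. In a task system, returning to the initial state afterwards costs at most $L_i(t)$ more, and skipping this detour can only help.

\medskip
\noindent
\emph{Objective:} Determine the guarantees $f$ that are attainable for each of the two classes.

\subsection{Tolerance Measures}

The upper bounds in Theorems~\ref{thm:lil} and~\ref{thm:det} hold for every scale. The lower bounds hold for the tolerance scale with $\eta(\sigma)=|\OPT(\sigma)-y|$.

We begin with the combining rule. Given $\varepsilon$ and weights $\pi_i$, draw independent uniform variables $U_i\in[0,1]$ once, and define the {\em handicaps}
\begin{equation}
W_i=\frac1\varepsilon+\ln\Big(1+\frac{U_i}{\pi_i}\Big).
\label{eq:handicap}
\end{equation}
At each step $t$, follow the algorithm with the smallest {\em score} $W_iL_i(t)$, breaking ties by index.

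\begin{lemma}[Appendix~\ref{app:upper}]
\label{lem:rand}
Let $0<\varepsilon\le1$, and let $B_1,B_2,\dots$ be at most countably many algorithms, with weights $\pi_i>0$ of total at most $\varepsilon$. The above rule gives a randomized algorithm $A$ such that, for all $i$ and $\sigma$,
\[
A(\sigma)\le(1+\theta)(1+3\varepsilon)\Big(\frac1\varepsilon+\ln\Big(1+\frac1{\pi_i}\Big)\Big)B_i(\sigma).
\]
\end{lemma}

The classical approach guesses the cost of the best algorithm by doubling and restarts after each wrong guess, which loses a constant factor. The rule above never restarts. Its handicaps are distributed so that the expected cost of abandoning an algorithm is paid for, almost exactly, by the increase of the smallest score. For $m\ge3$ algorithms, the choice $\pi_i=\varepsilon/m$ and $\varepsilon=1/\sqrt{\ln m}$ gives the factor $(1+\theta)\ln m+O(\sqrt{\ln m})$.

\begin{theorem}[Appendices~\ref{app:upper} and~\ref{app:lower}]
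\label{thm:lil}
Consider randomized algorithms. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
\[
f(c)=(1+\theta+\varepsilon)\,c\ln\ln(c+2)+C_\varepsilon c
\]
is attainable. Conversely, every attainable $f$ satisfies
\[
\limsup_{c\to\infty}\frac{f(c)}{c\ln\ln c}\ge1+\theta.
\]
\end{theorem}

One might expect nested tolerances to cost only a constant factor, by trying them in increasing order. This fails because a small ratio need not mean a small cost: the inputs of small error may be those with a large optimum. In our lower bound, $m$ tolerances with geometrically increasing optimal ratios call for $m$ different actions, all of the same price. The algorithm learns which action was right only after all the others have failed.

\begin{theorem}[Appendices~\ref{app:upper} and~\ref{app:lower}]
\label{thm:det}
Consider deterministic algorithms, and let $f$ be a guarantee. There is a constant $C$ such that $\max\{f,C\}$ is attainable if and only if
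\[
\int_1^\infty\frac{dc}{f(c)}<\infty.
\]
\end{theorem}

If the problem has competitive ratio $r$, then $c^*(\delta)\le r$ for all $\delta$. In this case we can ask for one factor that is valid along the entire curve.

\begin{corollary}[Appendix~\ref{app:lower}]
\label{cor:bounded}
Let $K(r)$ be the least $K$ such that every problem and scale with $c^*\le r$ admit an algorithm with $\Phi_\lambda(A)\le Kc^*(\lambda)$ for all $\lambda$. As $r\to\infty$, we have $K(r)=\Theta(\log r)$ for deterministic algorithms. For randomized algorithms,
\[
(1+\theta)\ln\ln r-O(1)\ \le\ K(r)\ \le\ (1+\theta)\ln\ln r+O\big(\sqrt{\ln\ln r}\big).
\]
\end{corollary}

By~\eqref{eq:weights}, the resulting algorithm is within a factor $K(r)$ of the best weighted ratio for every non-increasing weight function. It runs only $(\log r)^{1+o(1)}$ tuned algorithms, as black boxes.

We call an error measure {\em monotone} if appending a request never decreases it. The number of mispredicted requests so far is monotone. The errors $|x_\sigma-y|$, and errors normalized by $\OPT$, usually are not. Define
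\begin{equation}
\kappa=\big(1+\sqrt{1+\theta}\big)^2\ \text{ (deterministic)},\qquad
\kappa=\min_{a>1}\frac{a+\theta}{\ln a}\ \text{ (randomized)}.
\label{eq:kappa}
\end{equation}
These are the four constants in Table~\ref{tab:results}.

\begin{theorem}[Appendix~\ref{app:const}]
\label{thm:mono}
For every monotone error measure there is an algorithm $A$ with $\Phi_\delta(A)\le\kappa\,c^*(\delta)$ for all $\delta$. In each of the four cases, no smaller constant is valid for the whole class.
\end{theorem}

\subsection{Risk-Based Analysis}

Theorems~\ref{thm:lil} and~\ref{thm:det} already give algorithms that adapt to $\alpha$, for any family $\mathcal F$. Suppose now that the prediction specifies the input distribution, so that $\mathcal F=\{\mu\}$. This is the case for ski rental in~\cite{ADM}. The denominator in~\eqref{eq:risk} is then fixed, and the iterated logarithm disappears.

\begin{theorem}[Appendix~\ref{app:const}]
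\label{thm:risk}
Let $\mu$ be an input distribution, and let $r\le\infty$ be such that $r$-robust algorithms exist. There is a $\kappa r$-robust algorithm $A$ such that
\[
\CVaR_{\alpha,\mu}(A)\le\kappa\cdot\CVaR_{\alpha,\mu}(B)
\]
for every $\alpha\in[0,1)$ and every $r$-robust algorithm $B$. In each of the four cases, no smaller constant makes this inequality valid for the whole class, even for $r=\infty$.
\end{theorem}

The algorithm uses a geometric sequence of budgets. For each budget, it follows the algorithm that is most likely to stay within it, until that budget is exceeded. In the deterministic case the proof gives $Q_A(u)\le\kappa\,Q_B(u)$ for every $u$. The same algorithm is therefore a $\kappa$-approximation for every monotone, positively homogeneous function of the cost distribution.

\section{One-Max Search and Profit Maximization}
\label{sec:profit}

Now let $A(\sigma)\ge0$ denote the expected profit, and let $\pr(A,\sigma)=\OPT(\sigma)/A(\sigma)$. The tolerance scale is again~\eqref{eq:tol}. The CVaR is now the mean of the lowest $1-\alpha$ fraction of the profits, and the $\alpha$-consistency is $\sup_F\E_F[\OPT]/\CVaR_{\alpha,F}(A)$. In the definition of a scale, we replace (iii) by the following property.
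\begin{enumerate}
\item[(iii$'$)] If $p_i\ge0$ and $A(\sigma)\ge\sum_ip_iB_i(\sigma)$ for all $\sigma$, then $1/\Phi_\lambda(A)\ge\sum_ip_i/\Phi_\lambda(B_i)$, provided that $\sum_ip_i\le1$.
\end{enumerate}
For both measures, $1/\Phi_\lambda$ is an infimum of nonnegative linear combinations of the profits. This gives (iii$'$). It also gives (ii), since the combinations are continuous by dominated convergence. Lemma~\ref{lem:compact} is unchanged.

In {\em one-max search}~\cite{EFKT}, rational prices in $[1,M]$ arrive online, and the algorithm may accept one of them. It earns $1$ if it accepts none. For the tolerance scale, the prediction concerns the maximum price.

\medskip
\noindent
\emph{Objective:} Determine the guarantees $f$ that are attainable for all profit-maximization problems.

\begin{theorem}[Appendix~\ref{app:profit}]
\label{thm:profit}
A guarantee $f$ is attainable by randomized algorithms for all profit-maximization problems if and only if
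\begin{equation}
\frac1{f(1)}+\int_1^\infty\frac{dc}{f(c)}\le1.
\label{eq:profit}
\end{equation}
The condition is necessary already for one-max search, both for the tolerance scale and for $\alpha$-consistency under a single distribution. No guarantee is attainable by deterministic algorithms.
\end{theorem}

For example, $f(c)=2c(1+\ln c)^2$ satisfies~\eqref{eq:profit} with equality. It is therefore attainable, and no attainable guarantee improves on it at one point without being worse at another.

\section{Conclusion}

We determined the price of not choosing a tolerance or a risk level. In task systems and covering problems, a designer who can handle a known error bound can also handle an unknown one, at a doubly logarithmic loss. This loss is unavoidable in general, and it becomes a constant when the error is monotone.

Our bounds are worst-case over each class, so particular problems may do better. It would be useful to characterize the problems and error measures for which the loss is constant. Two quantitative questions also remain in Corollary~\ref{cor:bounded}: the second-order term for randomized algorithms, and the leading constant for deterministic ones. Finally, we compare ratios multiplicatively. For problems whose ratios are all close to $1$, an additive analysis would be more informative.

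\newpage
\noindent{\Large\bf Appendix}
\appendix

\section{Details from Section~\ref{sec:model}}
\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Describe an algorithm by the distribution of its action sequence on each input. A family of such distributions comes from an online algorithm exactly when it is consistent under taking prefixes. The algorithms therefore form a closed subset of a countable product of finite-dimensional simplices, and this set is compact and metrizable. The deterministic algorithms are its $0/1$ points, which form a closed subset. Each $A(\sigma)$ is a linear function of finitely many coordinates, hence continuous.

For (a), the infimum defining $c^*(\lambda)$ is attained, by (ii). The sets $\{B:\Phi_\lambda(B)\le c\}$ with $c^*(\lambda)\le c$ are thus nonempty and closed. They are nested by (i), so they have a common point. For (b), apply the same argument to the sets of algorithms that meet all the bounds up to a factor $1+\varepsilon$.
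\end{proof}

\section{Details from Section~\ref{sec:cost}}

\subsection{Upper bounds}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:rand}]
We may assume that there are at least two algorithms. Fix an input of length $T$ and condition on the coins of all the $B_i$, so that the costs $L_i(t)$ are fixed numbers. It suffices to prove the bound with $L_i(T)$ in place of $B_i(\sigma)$.

Let $h=1/\varepsilon$. By~\eqref{eq:handicap}, $W_i$ has density $g_i(u)=\pi_ie^{u-h}$ on $[h,\,h+\ln(1+1/\pi_i)]$, and $g_i=0$ elsewhere. For every $u$, the probabilities $\Pr[W_i\le u]\le\pi_ie^u$ are summable, so almost surely only finitely many handicaps are at most $u$. For $t\ge1$, every $L_i(t)$ is at least the optimal cost of the first $t$ requests, which is positive. Hence the smallest score
\[
S(t)=\min_iW_iL_i(t)
\]
is attained, and the rule is well defined.

We use one property of the density: for all $u>0$,
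\begin{equation}
u\,g_i(u)\le(1+\varepsilon)\,\E\big[W_i\mathbf 1\{W_i\le u\}\big]+h\pi_i\mathbf 1\{u\ge h\}.
\label{eq:density}
\end{equation}
Outside the support, the left side is zero. On the support we have $g_i'=g_i$, so
\[
u\,g_i(u)=h\pi_i+\int_h^u(v+1)g_i(v)\,dv,
\]
and $v+1\le(1+\varepsilon)v$ for $v\ge h$.

\medskip
\noindent
{\em The cost of one switch.}
Fix $i$ and $1\le t<T$, and write $L=L_i(t)$ and $L'=L_i(t+1)$. Let $E_{i,t}$ be the event that $B_i$ is followed at step $t$ but not at step $t+1$. Define
\[
Z_{i,t}=\min\Big\{\min_{j<i}W_jL_j(t+1),\ \min_{j>i}W_jL_j(t)\Big\}.
\]
This variable is independent of $W_i$. On $E_{i,t}$ we have $W_iL\le Z_{i,t}\le W_iL'$. The first inequality holds because $i$ has the smallest score at step $t$. The second holds because another index has the smallest score at step $t+1$. Conditioning on $Z_{i,t}=z$ and substituting $u=z/x$, we obtain
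\[
L\cdot\Pr[E_{i,t}\mid Z_{i,t}=z]\le L\int_{z/L'}^{z/L}g_i(u)\,du
=\int_L^{L'}\frac Lx\cdot\frac zx\,g_i\Big(\frac zx\Big)dx
\le\int_L^{L'}\frac zx\,g_i\Big(\frac zx\Big)dx.
\]
Apply~\eqref{eq:density} to the integrand and remove the conditioning. This gives
\begin{equation}
L_i(t)\Pr[E_{i,t}]\le(1+\varepsilon)\,\E[D_{i,t}]+\pi_i\,\E[R_{i,t}],
\label{eq:oneswitch}
\end{equation}
where
\begin{align*}
D_{i,t}&=\int_L^{L'}W_i\mathbf 1\{W_ix\le Z_{i,t}\}\,dx=\min\{Z_{i,t},W_iL'\}-\min\{Z_{i,t},W_iL\},\\
R_{i,t}&=\int_L^{L'}h\,\mathbf 1\{hx\le Z_{i,t}\}\,dx.
\end{align*}

\noindent
{\em Summing over all switches.}
Update the costs from step $t$ to step $t+1$ one at a time, in order of index. Then $D_{i,t}$ is the increase of the smallest score caused by updating index $i$. Hence $\sum_iD_{i,t}\le S(t+1)-S(t)$, and $\sum_{i,t}D_{i,t}\le S(T)$.

For fixed $i$, the intervals $[L_i(t),L_i(t+1)]$ have disjoint interiors and lie in $[0,L_i(T)]$. Also $Z_{i,t}\le\min_{j\ne i}W_jL_j(T)$. Since $h\le W_i$, it follows that
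\[
\sum_tR_{i,t}\le\min\Big\{hL_i(T),\ \min_{j\ne i}W_jL_j(T)\Big\}\le S(T).
\]
Summing~\eqref{eq:oneswitch} and using $\sum_i\pi_i\le\varepsilon$, we see that the sum in~\eqref{eq:switch} has expectation at most $(1+2\varepsilon)\E[S(T)]$. The first term of~\eqref{eq:switch} is at most $S(T)/h=\varepsilon S(T)$. The expected cost is therefore at most $(1+\theta)(1+3\varepsilon)\E[S(T)]$. Finally, $S(T)\le(h+\ln(1+1/\pi_i))L_i(T)$ for every $i$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lil}]
Let $0<\gamma\le1$. For $i\ge1$, put $c_i=(1+\gamma)^i$ and $\pi_i=\frac12\gamma^2i^{-1-\gamma}$. Then $\sum_i\pi_i\le\frac12\gamma^2(1+1/\gamma)\le\gamma$. Apply Lemma~\ref{lem:rand}, with parameter $\gamma$, to the algorithms $B^{c_i}$ of Lemma~\ref{lem:compact}.

Given $\lambda$ with $c=c^*(\lambda)<\infty$, let $i\ge1$ be the least index with $c_i\ge c$. Then $\Phi_\lambda(B^{c_i})\le c_i\le(1+\gamma)c$ and $\ln i\le\ln\ln(c+2)+O_\gamma(1)$. By (iii),
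\[
\Phi_\lambda(A)\le(1+\theta)(1+3\gamma)(1+\gamma)^2\,c\ln\ln(c+2)+O_\gamma(c).
\]
It remains to choose $\gamma$ small enough in terms of $\varepsilon$.
\end{proof}

For deterministic algorithms we use the standard doubling rule, as in~\cite{ABM,FFKRRV}. We include a proof of the form that we need.

\begin{lemma}
\label{lem:det}
Let $B_1,B_2,\dots$ be deterministic algorithms, and let $w_i>0$ satisfy $\sum_i1/w_i\le1$. There is a deterministic algorithm $A$ with $A(\sigma)\le8w_iB_i(\sigma)$ for all $i$ and $\sigma$.
\end{lemma}

\begin{proof}
Let $k(t)$ be the least integer $k$ such that $w_iL_i(t)\le2^k$ for some $i$, and follow the least such $i$. The pair $(k(t),i_t)$ is lexicographically non-decreasing in $t$. So each pair $(k,i)$ contributes at most one term to~\eqref{eq:switch}, and the cost $L_i$ in that term is at most $2^k/w_i$. The total is at most $2\sum_{k\le k(T)}2^k=4\cdot2^{k(T)}$. By minimality, $2^{k(T)-1}<w_iL_i(T)$ for every $i$.
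\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:det}]
Let $w_i=f(2^{i-1})/2^{i+3}$. Since $f$ is non-decreasing,
\[
\frac1{w_i}\le32\int_{2^{i-2}}^{2^{i-1}}\frac{dc}{f(c)}\qquad(i\ge2).
\]
Hence $\sum_{i\ge i_0}1/w_i\le1$ for some $i_0\ge2$. Apply Lemma~\ref{lem:det} to the algorithms $B^{2^i}$ with $i\ge i_0$. Given $\lambda$, let $i\ge i_0$ be least with $2^i\ge c^*(\lambda)$. Then $\Phi_\lambda(A)\le8w_i2^i=f(2^{i-1})$. This is at most $f(c^*(\lambda))$ if $i>i_0$. Otherwise it equals the constant $C=f(2^{i_0-1})$.
\end{proof}

\subsection{Lower bounds}
\label{app:lower}

All our lower bounds for costs use the following {\em elimination problem}. There is a finite set of items $v$, with prices $p(v)>0$. An input is a decreasing chain of nonempty sets of {\em alive} items. After each request, the algorithm must {\em hold} an alive item.

As a task system, this is a star whose center is the initial state, with leaf $v$ at distance $p(v)$. A request costs $0$ on the alive leaves and $\infty$ elsewhere. As a covering problem, each request asks that some alive item has been purchased, and we regard the first such item in a fixed order as held. In both versions, $\OPT$ is the least price of an item that is alive at the end. In both versions, we also have the following bound, in which the payments for different items add up.
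\begin{equation}
\parbox{0.85\linewidth}{An item $v$ that is ever held costs the algorithm at least $p(v)$. It costs at least $(1+\theta)p(v)$ if it is no longer alive at the end.}
\label{eq:held}
\end{equation}
Some of our instances restrict the admissible chains. If one wants all request sequences to be admissible, the lower bounds of Theorems~\ref{thm:lil}, \ref{thm:det} and~\ref{thm:mono} persist when the additional inputs are given infinite error.

\begin{proof}[Proof of necessity in Theorem~\ref{thm:det}]
Suppose that $\max\{f,C\}$ is attainable. Then so is $g(c)=\max\{f(c),C\}+c$. This function is strictly increasing, and it is at most $2f(c)$ for large $c$.

Take groups $0,\dots,m$, where group $i$ has $2^i$ items of price $p_i=1/g(2^{i+2})$. All chains are admissible. The prediction for $\OPT$ is $y=p_0$. Let $\delta_i=p_0-p_i$. An input has error at most $\delta_i$ exactly when its optimum is $p_j$ for some $j\le i$.

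Consider the algorithm that keeps its item while it is alive, and takes each new item from the nonempty group of largest index at most $i$. On an input with optimum $p_j$, where $j\le i$, it uses only groups $j,\dots,i$. It pays at most $2\sum_{k=j}^i2^kp_k\le2^{i+2}p_j$. Thus $c^*(\delta_i)\le2^{i+2}$.

A $g$-adaptive algorithm therefore pays at most $g(2^{j+2})p_j=1$ on an input with optimum $p_j$, whatever the value of $j$. Now start with all items alive, and repeatedly eliminate the item that this algorithm holds, until one item is left. Every item is held at some time, so~\eqref{eq:held} gives $\sum_{i=0}^m2^i/g(2^{i+2})\le1$. As $m$ is arbitrary,
\[
\int_4^\infty\frac{dc}{g(c)}\le\sum_{i\ge0}\frac{2^{i+2}}{g(2^{i+2})}\le4.
\]
Hence $\int_1^\infty dc/f(c)$ converges.
\end{proof}

Against randomized algorithms, we need cheap items that lower the optimum but are of no use online. Divide the items into {\em main} items and {\em pools} of {\em decoys}, with all prices in $[p_{\min},p_{\max}]$. A {\em basic} input has at most $n$ requests. Each of them keeps some main item alive, and keeps each pool either entirely or not at all.

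Let $N=\lceil8p_{\max}/p_{\min}\rceil$, and give each pool $2^{nN}$ decoys. An {\em expansion} of a basic input inserts $N$ {\em halvings} after each request. A halving eliminates half of the remaining decoys of every pool, and these stay eliminated. Halvings never exhaust a pool, so they do not change the optimum.

\begin{lemma}
\label{lem:decoy}
For every algorithm $A$ there is an algorithm $A'$ for basic inputs that holds only main items, such that $A'(\sigma)$ is at most the maximum cost of $A$ on an expansion of $\sigma$. If $A$ is deterministic, then so is $A'$.
\end{lemma}

\begin{proof}
The algorithm $A'$ simulates $A$ on an expansion that it generates itself, using uniformly random halves. If $A$ is deterministic, it uses instead a fixed rule that eliminates the decoy held by $A$, if there is one.

On each basic request, $A'$ simulates the request and its $N$ halvings. It inspects the $N$ items that $A$ holds just before these halvings. If one of them is a main item, then $A'$ takes it. Otherwise we call the request {\em bad}, and $A'$ takes any alive main item. Let $X$ be the number of bad requests.

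Apart from the bad requests, $A'$ holds a subsequence of the main items held by $A$. For this subsequence it pays no more than $A$ pays for main items, where on the star we attribute each edge to its leaf. Each bad request adds at most $4p_{\max}$, which is at least twice the diameter.

On the other hand, a decoy held by $A$ just before a halving is eliminated with probability at least $1/2$. This situation occurs at least $NX$ times, and the decoys so eliminated are distinct. By~\eqref{eq:held}, $A$ pays in expectation at least $\frac12Np_{\min}\E[X]\ge4p_{\max}\E[X]$ for decoys. So $A'(\sigma)$ is at most the expected cost of $A$ on the generated expansion.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lil}]
Take main items $v_1,\dots,v_m$ of price $1$, and pools $1,\dots,m$, where the decoys of pool $i$ have price $3^{-i}$. Let $n=m$. A chain is admissible if each of its sets contains a decoy, and contains $v_i$ whenever it meets pool $i$. The prediction for $\OPT$ is $y=1/3$. Let $\delta_i=1/3-3^{-i}$.

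An input of error at most $\delta_i$ has optimum $3^{-j}$ for some $j\le i$, and then $v_j$ stays alive. The algorithm that holds the alive main item of largest index at most $i$ pays at most $1+2(i-j)\le3^{i-j}$ on this input. Hence
\[
c^*(\delta_i)\le3^i.
\]

Let $A$ be any randomized algorithm, and let $A'$ be given by Lemma~\ref{lem:decoy}. Consider the basic input that starts with all items alive, and then eliminates the pairs ($v_i$, pool $i$) in uniformly random order, until one pair is left. When $k\ge2$ pairs remain, the item held by $A'$ is the next to be eliminated with probability $1/k$. By~\eqref{eq:held}, the expected cost of $A'$ is at least
\[
(1+\theta)\sum_{k=2}^m\frac1k\ge(1+\theta)(\ln m-1).
\]
So $A$ pays at least this much on some expansion, which is an admissible input. If that input has optimum $3^{-j}$, then
\begin{equation}
\Phi_{\delta_j}(A)\ge(1+\theta)(\ln m-1)\,3^j,\qquad\text{whereas}\qquad c^*(\delta_j)\le3^j.
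\label{eq:lb}
\end{equation}

If $f$ is attainable, then for every $m$ there is thus an index $j=j(m)\le m$ with $f(3^j)/3^j\ge(1+\theta)(\ln m-1)$. Since $f$ is finite, $j(m)\to\infty$. Moreover $\ln m\ge\ln j=\ln\ln3^j-\ln\ln3$. The claim follows along the sequence $c=3^{j(m)}$.
\end{proof}

The same random order, without decoys, shows that the leading term $(1+\theta)\ln m$ for combining $m$ algorithms is optimal. Let $B_i$ hold $v_i$ for as long as it is alive. Then the best $B_i$ pays $1$.

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
For the randomized upper bound, let $\varepsilon=1/\sqrt{\ln\ln r}$ and $m=\lceil\ln r/\ln(1+\varepsilon)\rceil$. Apply Lemma~\ref{lem:rand} to the algorithms $B^{(1+\varepsilon)^i}$ for $1\le i\le m$, with $\pi_i=\varepsilon/m$. This gives
\[
K(r)\le(1+\varepsilon)(1+\theta)(1+3\varepsilon)\big(1/\varepsilon+\ln(1+m/\varepsilon)\big)=(1+\theta)\ln\ln r+O(\sqrt{\ln\ln r}).
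\]
The lower bound is~\eqref{eq:lb} with $m=\lfloor\log_3r\rfloor$.

For the deterministic upper bound, apply Lemma~\ref{lem:det} to the algorithms $B^{2^i}$ for $1\le i\le m=\lceil\log_2r\rceil$, with $w_i=m$. This gives $K(r)\le16m$. For the lower bound, use the instance from the proof of necessity in Theorem~\ref{thm:det}, with $g(c)=K(r)\,c$ and $m=\lfloor\log_2r\rfloor-2$. It has $c^*\le r$, and that proof gives $(m+1)/(4K(r))\le1$.
\end{proof}

\subsection{Monotone errors and risk}
\label{app:const}

Both upper bounds use budgets $b_j=a^{j+U}$ for $j\in\mathbb Z$. For $q>0$, let $j(q)$ be the least $j$ with $b_j\ge q$, and define the non-decreasing function
\[
\Gamma_U(q)=b_{j(q)}+(1+\theta)\sum_{j<j(q)}b_j=\frac{a+\theta}{a-1}\,b_{j(q)}.
\]
In the deterministic case, take $U=0$ and $a=1+\sqrt{1+\theta}$. Since $b_{j(q)}<aq$, we have
\[
\Gamma_0(q)\le\frac{a(a+\theta)}{a-1}\,q=\kappa q.
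\]
In the randomized case, let $a$ be the minimizer in~\eqref{eq:kappa}, and let $U$ be uniform on $\{0,\frac1k,\dots,\frac{k-1}k\}$. Then $\log_a(b_{j(q)}/q)$ takes one value in each interval $[\frac ik,\frac{i+1}k)$, for $0\le i<k$. Hence
\[
\E[\Gamma_U(q)]\le\frac{a+\theta}{a-1}\,a^{1/k}\,q\int_0^1a^x\,dx=a^{1/k}\kappa q.
\]
By Lemma~\ref{lem:compact}(b), it suffices to prove the randomized bounds with $a^{1/k}\kappa$ in place of $\kappa$, for every $k$.

For fixed $U$, the indices followed below depend only on the input. We may therefore apply~\eqref{eq:switch} with $L_j(t)$ equal to the expected cost.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mono}]
Let $\sigma_{\le t}$ denote the first $t$ requests, and let $q_t=c^*(\eta(\sigma_{\le t}))$. This quantity is known at step $t$, and it is non-decreasing in $t$. At step $t$, follow $B^{b_j}$ with $j=j(q_t)$, acting arbitrarily if $q_t=\infty$. Whenever $B^{b_j}$ is followed, its cost so far is at most $b_j\OPT(\sigma_{\le t})\le b_j\OPT(\sigma)$. If $\eta(\sigma)\le\delta$ and $c^*(\delta)<\infty$, then all $q_t$ are at most $c^*(\delta)$. So~\eqref{eq:switch} is at most $\Gamma_U(c^*(\delta))\,\OPT(\sigma)$. Now average over $U$.
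\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:risk}]
The $r$-robust algorithms form a compact set. The function $B\mapsto\mu\{\sigma:B(\sigma)\le b_j\}$ is upper semicontinuous, because it is a uniformly convergent nonnegative combination of indicators of closed sets. Let $B_j$ be an $r$-robust algorithm that maximizes it.

At step $t$, the algorithm $A_U$ follows $B_j$ for the least $j$ with $L_j(t)\le b_j$. It acts arbitrarily if there is no such $j$. These indices are bounded below, since the optimum is positive, and the index followed never decreases. By~\eqref{eq:switch}, for every $q>0$,
\begin{equation}
B_{j(q)}(\sigma)\le b_{j(q)}\quad\Longrightarrow\quad A_U(\sigma)\le\Gamma_U(q).
\label{eq:budget}
\end{equation}
For finite $r$, the premise holds with $q=r\,\OPT(\sigma)$. Averaging over $U$ gives the robustness bound.

Let $B$ be any $r$-robust algorithm. By~\eqref{eq:budget} and the choice of $B_{j(q)}$,
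\[
\mu\{A_U\le\Gamma_U(q)\}\ge\mu\{B_{j(q)}\le b_{j(q)}\}\ge\mu\{B\le b_{j(q)}\}\ge\mu\{B\le q\}.
\]
Taking $q=Q_B(u)$ gives $Q_{A_U}(u)\le\Gamma_U(Q_B(u))$ for all $u\in(0,1)$. Let $A$ draw $U$ and run $A_U$. Since CVaR is convex in the costs,
\[
\CVaR_{\alpha,\mu}(A)\le\E\big[\CVaR_{\alpha,\mu}(A_U)\big]\le\frac1{1-\alpha}\int_\alpha^1\E\big[\Gamma_U(Q_B(u))\big]\,du.
\]
The bounds on $\Gamma_U$ complete the proof.
\end{proof}

The lower bounds use a {\em ladder}: items $0,\dots,n$ with prices $p_\ell=\rho^\ell$, where $\rho>1$. The input $\sigma_\ell$ starts with all items alive, and then eliminates items $0,\dots,\ell-1$ one at a time. For $\theta=0$ this is online bidding, and the next lemma is known~\cite{CKNY}. We adapt the usual arguments to cover both values of $\theta$.

\begin{lemma}
\label{lem:ladder}
For every $\kappa'\in[1,\kappa)$ there is a ladder on which every algorithm has $A(\sigma_\ell)>\kappa'p_\ell$ for some $\ell$.
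\end{lemma}

\begin{proof}
Choose $\rho$ with $K:=\rho\kappa'<\kappa$, and suppose that $A(\sigma_\ell)\le\kappa'p_\ell$ for all $\ell$. Fix the coins of $A$ and run it on $\sigma_n$. Let $\beta_1$ be the price of the first item held. Let $\beta_{i+1}$ be the price of the item held just after the item of price $\beta_i$ is eliminated. This sequence increases and ends at $P=p_n$.

For $q\in[1,P]$, let $C(q)$ be the cost on $\sigma_\ell$, where $p_\ell$ is the least price that is at least $q$. By assumption, $\E[C(q)]\le Kq$. By~\eqref{eq:held},
\begin{equation}
C(q)\ge\min\{\beta_i:\beta_i\ge q\}+(1+\theta)\sum_{\beta_i<q}\beta_i.
\label{eq:ladder}
\end{equation}

\medskip
\noindent
{\em Case 1: deterministic algorithms.}
Let $s=\sqrt{1+\theta}$ and $z_i=(\beta_1+\dots+\beta_i)/\beta_i\ge1$. If $\beta_i<P$, then letting $q$ decrease to $\beta_i$ in~\eqref{eq:ladder} gives $\beta_{i+1}/\beta_i\le K-s^2z_i$. Hence $z_i<K/s^2$, and
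\[
z_{i+1}-z_i=1+\frac{z_i\beta_i}{\beta_{i+1}}-z_i\ge\psi(z_i),\qquad\text{where}\quad\psi(z)=1+\frac z{K-s^2z}-z.
\]
The function $\psi$ is positive on $[1,K/s^2)$. Indeed, $\psi(z)\le0$ would force $z>1$ and
\[
K\ge s^2z+\frac z{z-1}=1+s^2+s^2(z-1)+\frac1{z-1}\ge(1+s)^2=\kappa.
\]
Since $\psi$ is continuous and tends to infinity at the right endpoint, it is bounded away from zero. So the number of terms $\beta_i$ is bounded independently of $n$. Also $\beta_1\le K$ and $\beta_{i+1}\le K\beta_i$. Thus $P$ is bounded independently of $n$, which is false for large $n$.

\medskip
\noindent
{\em Case 2: randomized algorithms.}
Put $\beta_0=1$ and $a_i=\beta_i/\beta_{i-1}\ge1$. Integrating~\eqref{eq:ladder}, with sums over $i\ge1$, gives
\begin{align*}
\int_1^P\frac{C(q)}{q^2}\,dq
&\ge\sum_i\Big[\beta_i\Big(\frac1{\beta_{i-1}}-\frac1{\beta_i}\Big)+(1+\theta)\beta_i\Big(\frac1{\beta_i}-\frac1P\Big)\Big]\\
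&=\sum_i(a_i+\theta)-\frac{1+\theta}P\sum_i\beta_i
\ \ge\ \kappa\ln P-\frac{2C(P)}P.
\end{align*}
The last step uses $a_i+\theta\ge\kappa\ln a_i$ and $\sum_i\beta_i\le C(P)$. Taking expectations yields $K\ln P\ge\kappa\ln P-2K$, which is false for large $n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mono}]
Let $\kappa'\in[1,\kappa)$. Use the ladder of Lemma~\ref{lem:ladder} as the main items, and add one pool of price $1$, sized for $n+1$ basic requests, that no basic request eliminates. The admissible inputs are the prefixes of expansions of $\sigma_n$, and all of them have optimum $1$. Let the error be the number of eliminated main items, which is monotone. Holding item $\ell$ shows that $c^*(\ell)\le p_\ell$. If $\Phi_\ell(A)\le\kappa'c^*(\ell)$ for all $\ell$, then the algorithm $A'$ of Lemma~\ref{lem:decoy} contradicts Lemma~\ref{lem:ladder}.
\end{proof}

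\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:risk}]
Let $\kappa'\in[1,\kappa)$, and take the ladder of Lemma~\ref{lem:ladder}. Define $\mu$ by $\mu\{\sigma_\ell,\dots,\sigma_n\}=\varepsilon^\ell$ for $0\le\ell\le n$, and let $\alpha_\ell=1-\varepsilon^\ell$. The cost of any algorithm on $\sigma_k$ is non-decreasing in $k$. Its CVaR at level $\alpha_\ell$ is therefore its mean cost conditioned on $k\ge\ell$. In particular, $\CVaR_{\alpha_\ell,\mu}(A)\ge A(\sigma_\ell)$, which exceeds $\kappa'p_\ell$ for some $\ell$.

Let $B$ hold item $\ell$, and move to item $n$ if item $\ell$ is eliminated. Then $\CVaR_{\alpha_\ell,\mu}(B)\le p_\ell+3\varepsilon p_n$. The quotient of the two values exceeds $\kappa'/(1+3\varepsilon p_n)$. Let $\varepsilon\to0$, and then $\kappa'\to\kappa$.
\end{proof}

\section{Details from Section~\ref{sec:profit}}
\label{app:profit}

\begin{proof}[Proof of Theorem~\ref{thm:profit}]
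{\em Sufficiency.}
Let $c_i=(1+\varepsilon)^i$ and $\varphi_i=1/f(c_i)$ for $i\ge0$. Note that $\varphi_i$ decreases to $0$. For $i\ge1$, put $p_i=c_{i-1}(\varphi_{i-1}-\varphi_i)\ge0$. Summation by parts and~\eqref{eq:profit} give
\[
\sum_{i\ge1}p_i\le\varphi_0+\sum_{i\ge1}(c_i-c_{i-1})\varphi_i\le\frac1{f(1)}+\int_1^\infty\frac{dc}{f(c)}\le1.
\]
Let $A$ run $B^{c_i}$ with probability $p_i$, and any algorithm with the remaining probability. If $c_{j-1}\le c^*(\lambda)\le c_j$, then by (iii$'$),
\[
\frac1{\Phi_\lambda(A)}\ge\sum_{i\ge j}\frac{p_i}{c_i}=\frac{\varphi_{j-1}}{1+\varepsilon}\ge\frac1{(1+\varepsilon)f(c^*(\lambda))}.
\]
Lemma~\ref{lem:compact}(b) removes the factor $1+\varepsilon$.

\medskip
\noindent
{\em Necessity.}
Fix $n$ and a rational $\rho>1$, and let $M\ge\rho^n$ be an integer. Put $x_k=M\rho^{-k}$, and let $\sigma_k=(x_n,x_{n-1},\dots,x_k)$ for $0\le k\le n$. Let $A$ be $f$-adaptive, and let $q_k$ be the probability that it accepts $x_k$ on $\sigma_0$. With $G_k=\sum_{j\ge k}q_jx_j$, we have $A(\sigma_k)\le G_k+1$. Summation by parts gives
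\begin{equation}
1\ge\sum_{k=0}^nq_k=\frac{G_0}{x_0}+\Big(1-\frac1\rho\Big)\sum_{k=1}^n\frac{G_k}{x_k}.
\label{eq:mass}
\end{equation}

\medskip
\noindent
{\em Case 1: tolerance.}
Let $y=M$ and $\delta_k=M-x_k$, and write $s=1+k\ln\rho$. Consider the random threshold that equals $x_k$ with probability $1/s$, and has density $1/(st)$ at $t\in(x_k,M]$. If the maximum price is $x\ge x_k$, then accepting the first price that reaches the threshold earns at least $x/s$ in expectation. So $c^*(\delta_k)\le s$, and
\[
\frac{G_k+1}{x_k}\ge\frac1{f(1+k\ln\rho)}.
\]
Substitute this into~\eqref{eq:mass}, let $M\to\infty$, and then let $n\to\infty$. We obtain
\[
1\ge\frac1{f(1)}+\Big(1-\frac1\rho\Big)\sum_{k\ge1}\frac1{f(1+k\ln\rho)}
\ge\frac1{f(1)}+\frac{1-1/\rho}{\ln\rho}\int_{1+\ln\rho}^\infty\frac{dc}{f(c)}.
\]
Letting $\rho\to1$ gives~\eqref{eq:profit}.

\medskip
\noindent
{\em Case 2: risk.}
Define $\mu$ by $\mu\{\sigma_k,\dots,\sigma_n\}=\varepsilon^k$, and let $\alpha_k=1-\varepsilon^k$. Then $(1-\varepsilon)M\le\E_\mu[\OPT]\le M$. The profit of any algorithm on $\sigma_j$ is non-increasing in $j$. Its CVaR at level $\alpha_k$ is therefore its mean profit conditioned on $j\ge k$. For $A$, this is at most $G_k+1$. For the fixed threshold $x_k$, it is at least $(1-\varepsilon)x_k$, so $c^*(\alpha_k)\le\rho^k/(1-\varepsilon)$. Hence
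\[
\frac{G_k+1}{x_k}\ge\frac{(1-\varepsilon)\rho^k}{f\big(\rho^k/(1-\varepsilon)\big)}.
\]
Substitute this into~\eqref{eq:mass}, and let $M\to\infty$, $\varepsilon\to0$ and $n\to\infty$, in this order. Since $f$ is continuous,
\[
1\ge\frac1{f(1)}+\sum_{k\ge1}\frac{\rho^k-\rho^{k-1}}{f(\rho^k)}\ge\frac1{f(1)}+\frac1\rho\int_\rho^\infty\frac{dc}{f(c)}.
\]
Letting $\rho\to1$ again gives~\eqref{eq:profit}.

\medskip
\noindent
{\em Deterministic algorithms.}
Suppose that $f$ is attainable. Fix an integer $D>f(1)$, and consider one-max search with $y=M\ge D$. Since $c^*(0)=1$, an $f$-adaptive algorithm must reject the first price of the input $(M/D,M)$. On the input $(M/D)$ it then earns $1$, so its ratio is $M/D$. The fixed threshold $M/D$ shows that $c^*(M-M/D)\le D$. Hence $M/D\le f(D)$, which is false for large $M$.
\end{proof}

\end{document}
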